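\documentclass{amsart}

\usepackage{amsthm,amsmath}
\usepackage[round]{natbib}

\theoremstyle{remark}
\newtheorem*{prop}{Proposition}

\begin{document}

\title{A Short Proof that Calibration is Rare}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\citet{Belot2013} used the Banach--Mazur game to show that the data sequences for which a forecasting system is calibrated form a meagre set. Here the same theorem is obtained in a few lines from the definition of meagreness. A single running score replaces the game, the stopping rule, and the division into cases.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that each morning a forecaster announces a probability of snow, and that each evening we record a 1 if it has snowed and a 0 if it has not. A \emph{forecasting system} is any function $M$ from finite binary strings to $[0,1]$, thought of as turning the record so far into the next announcement. It need not be computable.

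\emph{Notation.} For a data sequence $\boldsymbol{a}=(a_1,a_2,\ldots)$, the forecast on day $k$ is $\pi_k=M(a_1,\ldots,a_{k-1})$ and the \emph{discrepancy} is $d_k=a_k-\pi_k$. Day $k$ is \emph{low} if $\pi_k<1/2$ and \emph{high} if $\pi_k\geq 1/2$.

Say that $M$ is \emph{calibrated on the low days} of $\boldsymbol{a}$ if there are only finitely many of them, or if the mean of $d_k$ over the low days $k\leq n$ tends to zero as $n\to\infty$. Calibration on the high days is defined in the same way. When both hold, $M$ is \emph{high-low calibrated} for $\boldsymbol{a}$.

This modest standard cannot always be met. \citet{Oakes1985} and \citet{Dawid1985} observed that Nature can defeat any forecaster by following the \emph{contrary rule}: snow on low days, no snow on high days. \citet{Schervish1985} found uncountably many sequences that defeat a given forecaster. \citet{Belot2013} then proved that these sequences are topologically typical. He turned the contrary rule into a strategy for the Banach--Mazur game, and invoked the characterization of meagre sets by winning strategies \citep{Oxtoby1957}.

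The purpose of this note is to give a simpler proof of Belot's theorem. The idea is to subtract the total discrepancy on high days from the total discrepancy on low days. Calibration makes this score grow sublinearly, while the contrary rule raises it by at least $1/2$ every day.

The ingredients have precedents. The same signed score, up to the treatment of forecasts equal to $1/2$, is used by \citet[proof of Theorem 2]{Vyugin2008} to extend Oakes's example to randomized forecasts. Proving meagreness by extending finite strings is a standard technique. The closest instance that I know is \citet[Proposition 3.6]{Belot2020}, which uses runs of wrong guesses to show that a next-bit predictor has errors of density zero only on a meagre set. Related results for random sequences are given by \citet{Muchnik1998} and \citet[\S 11]{deCooman2022}. What is contributed here is the observation that the signed score reduces the calibration theorem to this technique in one step. None of the results just cited is assumed in the proof.

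\section{Meagre Sets and Closed Sets without Interior}

Let $\mathcal{C}$ be the space of infinite binary sequences with the product topology. A basic open set consists of all continuations of some finite string. Thus a condition on finitely many bits defines a closed set, as does any conjunction of such conditions. And a set has empty interior just in case every finite string has an infinite continuation lying outside it.

A subset of $\mathcal{C}$ is \emph{meagre} if it is covered by countably many closed sets with empty interior. A property is \emph{typical} if the sequences that lack it form a meagre set. No further topology will be needed.

\section{Calibration is Rare}

\begin{prop}[\citealp{Belot2013}]
For every forecasting system $M$, the data sequences for which $M$ is high-low calibrated form a meagre subset of $\mathcal{C}$.
\end{prop}

\begin{proof}
Put
\[
S_n=\sum_{\substack{k\leq n\\ k\text{ low}}}d_k\;-\sum_{\substack{k\leq n\\ k\text{ high}}}d_k,
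\qquad
Y_N=\{\boldsymbol{a}\in\mathcal{C} : S_n\leq n/4\text{ for all }n\geq N\}.
\]
If $M$ is high-low calibrated for $\boldsymbol{a}$, then each of the two sums is $o(n)$: either it is eventually constant, or it is a mean tending to zero multiplied by a number of days that is at most $n$. So $\boldsymbol{a}$ lies in some $Y_N$.

Each $Y_N$ is closed, because $S_n$ depends only on the first $n$ bits. To see that it has empty interior, continue any finite string by setting $a_k=1$ on low days and $a_k=0$ on high days. Each new day adds at least $1/2$ to the score, namely $1-\pi_k$ if it is low and $\pi_k$ if it is high. So $S_n>n/4$ for all large $n$, and the continuation lies outside $Y_N$.
\end{proof}

Belot's companion result follows as it does in his paper. The computable forecasting systems are countable in number, and a countable union of meagre sets is meagre. So a typical data sequence defeats all of them at once.

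\section{Games, Scores, and Constants}

It is worth recording what has been saved. Belot's argument rests on the theorem that a winning strategy for the second player makes the target set meagre. His second player follows the contrary rule until one of the two mean discrepancies passes a threshold. One must check that each of her turns comes to an end, and then that one of the two thresholds is passed infinitely often, in a way that spoils calibration.\footnote{The last step takes some care, since a mean over finitely many days can remain beyond its threshold forever without spoiling calibration. Suppose that $\pi_1=0$ and that all later forecasts are $1/2$. Then $M$ is high-low calibrated for $1,0,1,0,\ldots$, although the mean on low days is always $1$. So the stopping rule should be read as requiring that a threshold be met on a new day of the relevant kind.}

Merely translating that strategy into the language of nowhere dense sets would leave the two means in place, each with its own data-dependent denominator. It is the score that removes them. It advances under the contrary rule whichever kind of day occurs, so we never have to ask which kind occurs infinitely often, or for which kind calibration fails. The proof needs no game, no stopping rule, no pigeonhole argument, and no auxiliary theorem.

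Nor is anything lost quantitatively. Belot's strategy produces mean discrepancies of size $1/4$. The proof above works unchanged with any $c\in(0,1/2)$ in place of $1/4$, and taking the union of the resulting meagre sets over rational $c$ shows that typically
\[
\limsup_{n\to\infty} S_n/n\geq 1/2 .
\]
For any sequence with this property, some kind of day occurs infinitely often and has mean discrepancy whose absolute value has upper limit at least $1/2$. Otherwise there would be a $c<1/2$ such that each of the two sums in $S_n$ was bounded in absolute value by $c$ times its number of terms plus a constant, giving $S_n\leq cn+O(1)$. The value $1/2$ cannot be increased, since a forecaster who always announces $1/2$ has $|d_k|=1/2$ every day.

\end{document}
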